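# Stable regression estimators can be forced to select almost every variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge regression is stable, subset selection is sparse, and many thresholding estimators aim to be both. We show that the two aims can be incompatible in Gaussian regression with $P$ covariates, of which $k$ are active. For $k=\lceil P^a\rceil$ with $3/4<a<1$, we construct a regression matrix with the following property. Take any estimator whose fitted values have a bounded Lipschitz constant, and whose prediction risk over $k$-sparse vectors is at most polynomial in $P$. Then, at some $k$-sparse vector, it selects $(1-o(1))P$ variables with probability tending to one. This covers every convex penalty with such a risk. Best subset selection attains the risk $O(k\log P)$ on the same matrix with $k$ variables. The matrix is nearly singular, but it has full rank and vanishing pairwise correlations. For every $k$, the worst-case lower bound is $\min\{P,kP^{1/4},k^2\}$ up to logarithmic factors. Almost all variables cannot be forced when $a<1/2$; the range $1/2\le a\le3/4$ remains open.

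**Keywords:** convex penalty, Lipschitz stability, smooth thresholding, sparse model selection, Stein's identity

## 1 Introduction

Breiman (1996) observed that subset selection is unstable, in that a small change of the data can cause a large change of the fit, whereas ridge regression is stable. Consider the model
$$
Y=X\alpha+\epsilon,\qquad \epsilon\sim N(0,I_N),\qquad \|\alpha\|_0\le k, \tag{1}
$$
where $X$ is a fixed $N\times P$ matrix and $\|\alpha\|_0$ counts the nonzero entries of $\alpha$. Least squares on the best subset of size $k$ satisfies
$$
\sup_{\|\alpha\|_0\le k}E\|X\hat\alpha-X\alpha\|_2^2\le Ck\log(eP/k) \tag{2}
$$
for every $X$ (see, e.g., Raskutti et al., 2011). But its fit jumps whenever the winning subset changes.

Much work has gone into removing the jumps while keeping the zeros. The lasso (Tibshirani, 1996) is as stable as ridge regression, and under eigenvalue conditions on $X$ it has risk $O(k\log P)$ with $O(k)$ variables (Bickel et al., 2009). Fan and Li (2001) ask that a penalty provide both sparsity and continuity, and Zhang (2010) limits the concavity of the penalty to that end. Sardy (2010, 2012) iterates a smooth James–Stein thresholding function, with the aim of combining the smoothness of ridge regression with the variable selection of the lasso. There, smoothness serves to make the unbiased risk estimate of Stein (1981) less erratic. These works raise a common question: can some stable and accurate estimator always select variables, whatever the regression matrix?

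The negative results we know of concern other constraints. Zhang et al. (2017) exhibit matrices on which coordinatewise penalties have bad local minima. Zhang et al. (2014) and Foster et al. (2015) bound what sparse estimators can do in polynomial time, under complexity assumptions. Xu et al. (2012) show that an algorithm which discards duplicated features cannot be uniformly stable under deletion of an observation. Chakraborty et al. (2026) derive minimax risks when the effect of replacing one observation is constrained. None of these bounds the number of variables that an arbitrary stable estimator must keep.

We answer the question in the negative. On suitable matrices, stability and a polynomial risk bound force an estimator to keep almost all variables, although the active ones are a vanishing fraction of the total. No assumption is made on the form of the estimator or on its computational cost.

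The paper is organized as follows. Section 2 defines stability. Section 3 states the impossibility theorem and the bounds for sparser models. Section 4 constructs the regression matrix, and Section 5 concludes. The proofs are in the appendices.

## 2 Stable estimators

An estimator is a measurable map $\hat\alpha:\mathbb R^N\to\mathbb R^P$, which may depend on $X$ and $k$ in any way. Its maximal risk is the left side of (2).

**Definition.** An estimator is *$L$-stable* if
$$
\|X\hat\alpha(y)-X\hat\alpha(y')\|_2\le L\|y-y'\|_2\qquad\text{for all }y,y'\in\mathbb R^N .
$$

Only the fitted values are constrained, so the definition does not depend on how the columns are scaled. Any solution to
$$
\min_\alpha\ \tfrac12\|Y-X\alpha\|_2^2+\mathrm{pen}(\alpha), \tag{3}
$$
with a fixed closed convex penalty, is 1-stable because proximal maps are nonexpansive (Moreau, 1965). This includes ridge regression, the lasso, the group lasso and the elastic net.

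Stability makes Stein's risk estimate unbiased. It also controls the variance of that estimate, through the following identity (Bellec and Zhang, 2021, Theorem 2.1). If $e:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $Z\sim N(0,I_d)$, then
$$
E\{Z^Te(Z)-\operatorname{div}e(Z)\}^2=E\|e(Z)\|_2^2+E\operatorname{tr}\{(\nabla e(Z))^2\}. \tag{4}
$$

Throughout, $P\ge2$, $1\le k\le P$, $L\ge1$, $R\ge1$ and
$$
\Lambda=\log(ePLR).
$$
The letters $C$ and $c'$ denote positive numerical constants that may change from line to line. We make no attempt to optimize them.

## 3 Model size of stable estimators

### 3.1 Loss of variable selection

**Theorem 1.** There is a numerical constant $C_0$ such that the following holds. Suppose that
$$
\Delta:=C_0L^8\Lambda^9(P/k)^4<P .
$$
Then there is a matrix $X$ with $P$ linearly independent columns and at most $2P$ rows such that:

1. $X^TX-I$ has rank at most $\Delta$, and the cosine between any two columns is at most $\Delta/P$ in absolute value.
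2. For every $L$-stable estimator with maximal risk at most $R$, there is an $\alpha$ with $\|\alpha\|_0\le k$ under which
$$
\Pr\{\|\hat\alpha(Y)\|_0\ge P-\Delta\}\ge1-\Lambda^{-2}.
$$

**Proof:** See Appendix D.

The theorem bounds the number of variables that can be *discarded*. Suppose, for instance, that one variable in a hundred is active, that $L$ is bounded and that $R$ is polynomial in $P$. Then at most $O(\log^9P)$ coefficients are set to zero. Since $R$ enters only through its logarithm, giving up accuracy is of little help.

**Corollary.** Fix $a\in(3/4,1)$, and let $k=\lceil P^a\rceil$ and $\kappa=(4a-3)/20$. For all large $P$ there is a full rank matrix $X$, with pairwise cosines $O(P^{-3\kappa})$, on which every estimator has at least one of three defects:

- it is not $P^\kappa$-stable;
- its maximal risk exceeds $\exp(P^\kappa)$;
- at some $k$-sparse vector, it selects a fraction $1-O(P^{-3\kappa})$ of the variables with probability at least $1-P^{-2\kappa}$.

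In particular, every convex penalty in (3), even one designed for $X$, has the second or the third defect.

**Proof:** Take $L=P^\kappa$ and $R=\exp(P^\kappa)$ in Theorem 1. For large $P$ we have $P^\kappa\le\Lambda\le2P^\kappa$, so $\Delta=O(P^{17\kappa+4-4a})=O(P^{1-3\kappa})$. ∎

On the same matrix, best subset selection satisfies (2) with $k=o(P)$ variables. The obstacle is therefore stability itself. The corollary applies equally to nonconvex penalties and to estimators defined as fixed points, such as the smooth James–Stein estimator.

### 3.2 Sparser models

The same construction gives a bound at every level of sparsity.

**Theorem 2.** For all $P,k,L,R$ there is a matrix $X$ with $P$ linearly independent columns such that every $L$-stable estimator with maximal risk at most $R$ satisfies, at some $k$-sparse vector,
$$
\Pr\left\{\|\hat\alpha(Y)\|_0\ge c'\,\frac{\min\{P,\ kP^{1/4},\ k^2\}}{L^2\Lambda^4}\right\}\ge\frac34 .
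$$

**Proof:** See Appendix D.

Some lower limit on $k$ is needed in Theorem 1, as the next property shows. The estimator in its proof requires an exhaustive search. It is built on the ideas of $Q$-aggregation (Dai et al., 2012) and of the quadratic envelope (Carlsson, 2019).

**Property 1.** For every $X$ and $k$ there is a 2-stable estimator that satisfies (2) and has $E\|\hat\alpha\|_0\le Ck^2\log(eP/k)$ at every $k$-sparse vector.

**Proof:** See Appendix E.

Table 1 collects these results.

*Table 1: Worst-case model size of a 2-stable estimator satisfying (2), for $k=\lceil P^a\rceil$. The first two rows ignore logarithmic factors.*

| Sparsity | Necessary | Sufficient |
|---|---|---|
| $0<a\le1/4$ | $k^2$ | $k^2$ |
| $1/4<a\le3/4$ | $kP^{1/4}$ | $\min\{k^2,P\}$ |
| $3/4<a<1$ | $(1-o(1))P$ | $P$ |

## 4 Construction of the regression matrix

We write $\mathbb R^T$ for the vectors supported in an index set $T$, and $W_T=W\cap\mathbb R^T$ for a subspace $W$.

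The matrix will be nearly singular on a subspace $V$ of coefficients, and the means generated by $V$ will essentially fill a $d$-dimensional space. Each of these means can be approximated using few variables. A stable estimator, however, must follow the data in many of the $d$ directions *at once*. We arrange that this takes almost all the variables.

### 4.1 A subspace with many sparse vectors

The first step provides a subspace whose sparse vectors point in every direction, although few independent ones fit in a common support.

**Lemma 1.** There are numerical constants $c\in(0,10^{-4}]$ and $h_0\ge1/c$ with the following property. Let $h\ge h_0$ be a power of two, $D=2^{13}h^4$ and $d=\lfloor ch\rfloor$. Then there are a subspace $W\subset\mathbb R^D$ and a $d\times D$ matrix $F$ such that:

(a) for every $\theta\in\mathbb R^d$ there is a $v\in W$ with $\|v\|_0\le h$ and $\|Fv-\theta\|_2\le\|\theta\|_2/2$;

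(b) $\dim W_U\le|U|/(ch)$ whenever $|U|\le ch^2$.

**Proof:** See Appendix A.

The subspace is a real analogue of a low-density parity-check code (Gallager, 1963), taken at the density where dependencies of size $h$ appear (Feige, 2008). Part (b) bounds its generalized Hamming weights (Wei, 1991). The choice of $F$ follows Milman's (1971) proof of Dvoretzky's theorem.

### 4.2 Blockwise spreading

The second step spreads each coordinate over many variables by rotating blocks of $Q$ coordinates. This adapts the distance amplification of Alon et al. (1992, 1995). Small supports remain small, while moderately large ones become almost full.

**Lemma 2.** Let $t,Q,u$ be positive integers such that $Q$ divides $D$, $tD\le P$ and $u\le D$. Consider either of the cases

(i) $uQ\ge3D\log P$ and $m=tD-uQ-D$;

(ii) $t\ge8\log P$ and $m=\min\{tD/4,\ tQu/(8\log P)\}$.

Then there is a $P\times D$ matrix $G$ with $G^TG=I$, rows of squared norm at most $1/t$, and at most $tQ$ nonzero entries per column, which has the following property. For every $T$ with $|T|<m$, there is a $U$ with $|U|<u$ such that $Gv\in\mathbb R^T$ implies $v\in\mathbb R^U$.

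**Proof:** See Appendix B.

### 4.3 From the subspace to the model size

The last step applies (4) under a very wide prior.

**Lemma 3.** Let $V\subset\mathbb R^P$ be a subspace with orthogonal projector $\Pi$, let $F$ be a $d\times P$ matrix, and put $\delta=1/(3Ld^2\sqrt{R+d})$. Suppose that:

(a) for every $\theta\in\mathbb R^d$ there is an $\alpha\in V$ with $\|\alpha\|_0\le k$ and $\|F\alpha-\theta\|_2\le\delta\|\theta\|_2$;

(b) $\dim V_T\le d/(8L)$ whenever $|T|<m$.

Let
$$
X=\begin{pmatrix}I-\Pi+\eta\Pi\\ bF\Pi\end{pmatrix}, \tag{5}
$$
where $b>0$ is small enough and $\eta>0$ is small enough given $b$. Then every $L$-stable estimator with maximal risk at most $R$ satisfies $\Pr\{\|\hat\alpha\|_0<m\}\le250L^2/d$ at some $k$-sparse vector.

**Proof:** See Appendix C.

## 5 Conclusion

Stability like that of ridge regression and variable selection like that of the lasso cannot be combined with useful accuracy on every regression matrix. Conditions on the matrix, or a large Lipschitz constant, are unavoidable.

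The lower bounds are worst-case statements. The matrix (5) is extremely ill conditioned, and the unfavorable coefficients are very large. Estimators whose tuning parameter is a discontinuous function of the data are generally not stable, so they may escape the bounds.

The main open question is the sparsity at which stable selection breaks down. Our results place it between $P^{1/2}$ and $P^{3/4}$, up to logarithmic factors, and we have not closed this gap. The exponent $3/4$ comes from the dimension $D\asymp h^4$ in Lemma 1. The same lemma with $D\asymp h^2$ would give $1/2$.

## A Proof of Lemma 1

Let $n=h^3$, and draw $a_1,\dots,a_D$ independently and uniformly from $\{1,\dots,n\}^3$. Define
$$
W=\Big\{v\in\mathbb R^D:\ \sum_{i:\,a_i(q)=x}v_i=0\ \text{ for }q=1,2,3\text{ and }x=1,\dots,n\Big\}.
$$

**The dimension bound.** Put $s=ch$. Call a nonempty set $T$ *bad* if both of the following hold:

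- no coordinate in $T$ vanishes identically on $W_T$;
- every set of coordinates in $T$ that are proportional on $W_T$ has size at most $s$.

We show that bad sets of size at most $ch^2$ are unlikely.

Fix $T$ with $|T|=u\le ch^2$. For each $q$, the values $a_i(q)$ partition $T$ into cells. Call the three partitions the *pattern* of $T$. The pattern determines $W_T$, through one equation per cell. A given pattern with $r$ cells occurs with probability at most $n^{r-3u}$. A bad pattern has no cell of size one, so $r\le3u/2$.

We count the bad patterns with $r$ cells whose equations have rank $\rho$, where $\rho\le u$. Let $s'=\min(s,u)$. Describe a pattern by listing its cells, beginning with $\rho$ cells whose equations are independent, and giving the index $q$ and the elements of each.

There are at most $2^{3u}3^r$ choices for the sizes and indices. Each of the $3u$ listed elements has at most $u$ possible values. The first $\rho$ cells already determine $W_T$. In each later cell, the last coordinate equals, on $W_T$, minus the sum of the others. This leaves at most $s'$ values for it.

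Each pattern has at least $\rho!(r-\rho)!\ge2^{-r}r!$ descriptions, and $r!\ge u^re^{-u}$. The number of these patterns is therefore at most
$$
C^uu^{3u-r}(s'/u)^{r-\rho}\le C^uu^{3u-r}(s'/u)^{r-u}.
$$

There are at most $(eD/u)^u$ sets $T$. Hence the expected number of bad sets of size $u$ is at most
$$
\sum_{r,\rho}\Big(\frac{CDu^3}{s'n^3}\Big)^u\Big(\frac{ns'}{u^2}\Big)^r
\le\Big(\frac{CD\sqrt s}{n^{3/2}}\Big)^u=(2^{13}C\sqrt c)^u .
$$
Here we used $ns'\ge u^2$ and $r\le3u/2$, and absorbed the number of terms into $C^u$. The constant $C$ does not depend on $c$. Choose $c\le10^{-4}$ so small that the right side is at most $11^{-u}$. Then, with probability at least $0.9$, no set of size at most $ch^2$ is bad.

On this event, (b) follows by induction on $|U|$. If $W_U\ne\{0\}$, let $T$ be the union of the supports of its vectors. Since $T$ is not bad, it contains a set $K$ of more than $s$ proportional coordinates. Setting one of them to zero sets all of them to zero. Therefore
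$$
\dim W_U\le1+\dim W_{U\setminus K}\le1+(|U|-s)/s=|U|/s .
$$

**Existence of sparse vectors.** Call $v\in W$ a *word* if it has exactly $h$ nonzero entries, all equal to $\pm1$. Let $g\sim N(0,I_D)$ be independent of the $a_i$. We claim that
$$
\Pr\{\text{some word has }g^Tv\ge h/2\}\ge0.89. \tag{6}
$$

By Chebyshev's inequality, with probability at least $0.99$ each of the sets $\{i:g_i\ge1/2\}$ and $\{i:g_i\le-1/2\}$ has at least $1500h^4$ elements. Condition on such a $g$. Form $h/2$ *positive slots* from the first set and $h/2$ *negative slots* from the second, all disjoint and of size $p=3000h^3$.

A *selection* picks one index from each slot. Let $M$ count the selections together with three bijections $\tau_1,\tau_2,\tau_3$ from positive to negative slots, such that indices paired by $\tau_q$ have the same value of $a_i(q)$. If $M>0$, giving each selected index the sign of its slot produces a word with $g^Tv\ge h/2$. We bound the second moment of $M$.

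Consider two selections that agree in $j$ slots, of which $j_+$ are positive and $j_-$ negative. Fix $q$ and a bijection $\tau$, $\tau'$ for each selection. The $h$ required equalities form a multigraph of maximal degree two. They hold with probability $n^{\chi-h}$, where $\chi$ is the number of cycles, double edges included. All cycles lie in the $j$ common slots.

Now take $\tau$ and $\tau'$ independent and uniform. We have $n^\chi\le\sum_{\mathcal C}n^{|\mathcal C|}$, the sum being over all sets $\mathcal C$ of cycles. A set of cycles covers a set $I$ of positive slots and a set $I'$ of negative slots, of some common size $i$, with $\tau(I)=\tau'(I)=I'$.

For given $I$ and $I'$, this event has probability $\binom{h/2}{i}^{-2}$. Conditionally on it, $\tau^{-1}\tau'$ is a uniform permutation of $I$. The mean of $n$ raised to its number of cycles is then
$$
n(n+1)\cdots(n+i-1)/i!\le(2en/i)^i .
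$$
By symmetry assume $j_+\le j/2$. Use $\binom{j_-}{i}/\binom{h/2}{i}\le(2j/h)^i$ and $\binom{h/2}{i}^{-1}\le(2i/h)^i$. For $j\ge1$ this gives
$$
E\,n^\chi\le\sum_i\binom{j_+}{i}\Big(\frac{8enj}{h^2}\Big)^i=(1+8ehj)^{j_+}\le(23hj)^{j/2}.
$$

Two independent uniform selections agree in exactly $j$ slots with probability at most $\binom hjp^{-j}$. The three values of $q$ contribute independently. Hence
$$
\frac{EM^2}{(EM)^2}\le1+\sum_{j=1}^h\Big\{\frac{eh}{jp}(23hj)^{3/2}\Big\}^j\le1+\sum_{j\ge1}\Big(\frac{300h^3}{p}\Big)^j=\frac{10}9 .
$$
By the Cauchy–Schwarz inequality, $\Pr(M>0)\ge0.9$, which proves (6).

We can therefore fix $a_1,\dots,a_D$ such that (b) holds and such that the probability in (6), now over $g$ alone, exceeds $1/2$. The maximum of $g^Tv$ over words is a $\sqrt h$-Lipschitz function of $g$ with median at least $h/2$. Gaussian concentration about the median (Ledoux, 2001) gives
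$$
\Pr\{\max_vg^Tv\le h/4\}\le e^{-h/32}. \tag{7}
$$

**The matrix $F$.** Let $F$ have independent $N(0,1)$ entries, and fix a unit vector $x\in\mathbb R^d$. Let $v$ be a word maximizing $g^Tv$ for $g=F^Tx$. The matrix $(I-xx^T)F$ is independent of $g$. So, given $g$, the vector $h^{-1/2}(I-xx^T)Fv$ is standard normal in $d-1$ dimensions. Since $\sqrt d\le\sqrt h/32$, we have $\|(I-xx^T)Fv\|_2\le h/16$ except with probability $e^{-h/2048}$.

Together with (7), this shows that $x$ lies within distance $1/4$ of the line through $Fv$, except with probability $2e^{-h/2048}$. The unit sphere has a $1/4$-net of at most $9^d$ points, and $2\cdot9^de^{-h/2048}<1$ for large $h$. Hence there is an $F$ for which every unit vector lies within $1/2$ of some such line. Part (a) follows by scaling. ∎

## B Proof of Lemma 2

Take $t$ independent uniform partitions of $\{1,\dots,D\}$ into groups of size $Q$. Attach an independent Haar-distributed $Q\times Q$ orthogonal matrix to each of the $tD/Q$ groups. Each partition then defines a blockwise orthogonal $D\times D$ matrix. Let $G$ be the stack of these $t$ matrices, divided by $\sqrt t$ and completed by $P-tD$ zero rows. The statements about $G^TG$, the rows and the columns are immediate.

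Given $T$, let $U$ be the union of the supports of the vectors $v$ with $Gv\in\mathbb R^T$. Let $\nu(U)$ be the number of groups that meet $U$. We first show that, almost surely, for all $T$,
$$
|T|\ge Q\,\nu(U)-|U|. \tag{8}
$$

Fix the partitions and an arbitrary pair $(T,U)$; there are finitely many such pairs. Start from $\mathbb R^U$. One group after another, impose that the rows of the group outside $T$ vanish.

Suppose that a group has $z$ such rows, and that the current subspace has a projection of dimension $w$ on its coordinates. The $z$ rows span a uniformly distributed subspace, independent of the previous steps. So the dimension almost surely drops by $\min(z,w)$. If $z\ge w$, all remaining vectors vanish on the group.

When $U$ is the union of the supports of the final subspace, we must thus have $z<w$ for every group meeting $U$. The values of $z$ over these groups then add up to at most $\dim\mathbb R^U=|U|$. This proves (8).

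It remains to choose the partitions. For a fixed $U$, any $x$ specified groups all miss $U$ with probability at most
$$
(1-|U|/D)^{Qx}\le\exp(-|U|Qx/D). \tag{9}
$$

*Case (i).* By (9), the probability that some set of size $u$ is missed by $u$ groups is at most $P^uP^uP^{-3u}<1$. Choose partitions for which this does not happen. If $|U|\ge u$, then (8) gives $|T|\ge tD-uQ-D=m$.

*Case (ii).* Let $y_j=\min\{tD/(2Q),\ tj/(4\log P)\}$. By (9), the probability that some set of size $j$ meets at most $y_j$ groups is at most
$$
P^jP^{y_j}e^{-tj/2}\le P^je^{-tj/4}\le P^{-j}.
$$
The sum over $1\le j\le D$ is less than one, so we can choose partitions for which this happens for no $j$. If $|U|=j\ge u$, then (8) gives
$$
|T|\ge\min\Big\{\frac{tD}2,\ \frac{tQj}{4\log P}\Big\}-j\ge m,
$$
because $j\le tD/4$ and $tQ\ge8\log P$. ∎

## C Proof of Lemma 3

Write vectors of $\mathbb R^{P+d}$ as $y=(y',y'')$ with $y''\in\mathbb R^d$. Let $\hat\mu=X\hat\alpha$, let $f=\hat\mu''$, and let $J=\partial f/\partial y''$, which exists almost everywhere.

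**Small models have a small trace.** There is a $\gamma>0$ such that $\|(I-\Pi)\alpha\|_2\ge\gamma\|\alpha\|_2$ for every $T$ and every $\alpha\in\mathbb R^T$ orthogonal to $V_T$. Choose $b\le\gamma/(8L\|F\|)$, where $\|F\|$ is the operator norm.

For $\alpha\in\mathbb R^T$, write $\alpha=\alpha_0+\alpha_1$ with $\alpha_0\in V_T$ and $\alpha_1\perp V_T$. Then $\|X\alpha\|_2\ge\gamma\|\alpha_1\|_2$ and $(X\alpha)''=bF\alpha_0+bF\Pi\alpha_1$. Hence, with $\Pi_T$ the orthogonal projector onto $F(V_T)$,
$$
\|(I-\Pi_T)(X\alpha)''\|_2\le\|X\alpha\|_2/(8L). \tag{10}
$$

The derivative of a Lipschitz map vanishes almost everywhere on its zero set (Evans and Gariepy, 1992, Section 3.1). Apply this to the component of $\hat\mu$ orthogonal to $X\mathbb R^T$. At almost every point where $\hat\alpha$ has support $T$, the derivative of $\hat\mu$ then has its range in $X\mathbb R^T$. That derivative has norm at most $L$, so (10) gives $\|(I-\Pi_T)J\|\le1/8$. By (b), for almost every $y$,
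$$
\|\hat\alpha(y)\|_0<m\quad\Longrightarrow\quad\operatorname{tr}J(y)\le L\cdot\frac d{8L}+\frac d8=\frac d4. \tag{11}
$$

**A wide prior.** For $\theta\in\mathbb R^d$ and $|S|=k$, consider the minimizer of least norm of $\|bF\alpha-\theta\|_2$ over $V_S$. It is linear in $\theta$. Let $\alpha(\theta)$ be the best of these finitely many minimizers, with ties broken in a fixed order.

By (a), $\|bF\alpha(\theta)-\theta\|_2\le\delta\|\theta\|_2$. Also $\|\alpha(\theta)\|_2\le A\|\theta\|_2$ for some $A$ that does not depend on $\eta$. For $\eta\le\delta/A$ we obtain
$$
\|X\alpha(\theta)-(0,\theta)\|_2\le2\delta\|\theta\|_2 .
$$

Let $\sigma^2=d(R+d)$ and $\theta\sim N(0,(\sigma^2-1)I_d)$. With the same noise $\epsilon$, put
$$
Y=X\alpha(\theta)+\epsilon,\qquad\tilde Y=(0,\theta)+\epsilon .
$$
Then $Z=\tilde Y''/\sigma$ is standard normal and independent of $\tilde Y'$. Note that $3L\delta\sigma\sqrt d=1/d$.

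The total variation distance between $N(\mu_1,I)$ and $N(\mu_2,I)$ is at most $\|\mu_1-\mu_2\|_2/2$. So the laws of $Y$ and $\tilde Y$ are within $\delta\sigma\sqrt d\le1/d$ of each other. By stability, the risk bound and the triangle inequality,
$$
\{E\|f(\tilde Y)-\tilde Y''\|_2^2\}^{1/2}\le2L\delta\sigma\sqrt d+\sqrt R+\delta\sigma\sqrt d+\sqrt d\le3\sqrt{R+d}.
$$

**The trace is large with high probability.** Given $\tilde Y'$, regard $e=(f(\tilde Y)-\tilde Y'')/\sigma$ as a function of $Z$. It is Lipschitz with derivative $J-I$, and $E\|e\|_2^2\le9/d$. Thus $E|Z^Te|\le3$, and (4) gives
$$
E(Z^Te-\operatorname{tr}J+d)^2\le9/d+(L+1)^2d .
$$

If $\operatorname{tr}J<d/2$, then $|Z^Te|$ or $|Z^Te-\operatorname{tr}J+d|$ exceeds $d/4$. By Markov's inequality,
$$
\Pr\{\operatorname{tr}J(\tilde Y)<d/2\}\le\frac{12}d+\frac{16}{d^2}\Big(\frac9d+4L^2d\Big)\le\frac{220L^2}d .
$$
With (11) and the total variation bound, we get $\Pr\{\|\hat\alpha(Y)\|_0<m\}\le221L^2/d$. This probability is an average over $\theta$, so the bound holds at some $k$-sparse vector $\alpha(\theta)$. ∎

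## D Proofs of Theorems 1 and 2

Put $\ell=\lceil5\Lambda\rceil\le6\Lambda$. Given $h$, take $W$ and $F$ from Lemma 1, and let
$$
u=\lceil c^2h^2/(16L)\rceil .
$$
Given $t$ and $Q$, take $G$ and $m$ from Lemma 2. We claim that Lemma 3 applies to $V=GW$ and $FG^T$ whenever
$$
tQ\ell h\le k. \tag{12}
$$

For condition (a), apply Lemma 1(a) to $\theta$ and then to the successive residuals, $\ell$ times in all. This gives $v\in W$ with $\|v\|_0\le\ell h$ and $\|Fv-\theta\|_2\le2^{-\ell}\|\theta\|_2$. Since $d\le P$, we have $2^{-\ell}\le(ePLR)^{-3}\le\delta$. By (12), $\alpha=Gv$ has at most $k$ nonzero entries.

For condition (b), let $|T|<m$. Then $V_T\subset GW_U$ for some $U$ with $|U|<u$. Lemma 1(b) gives $\dim V_T\le ch/(16L)\le d/(8L)$.

The resulting matrix (5) has rank $P$ and $P+d\le2P$ rows. The failure probability in Lemma 3 is at most $500L^2/(ch)$. Below, $C_1$ is a sufficiently large numerical constant.

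**Proof of Theorem 1.** Let $h$ be the smallest power of two with $h\ge C_1L^2\Lambda^2P/k$. Choose $C_0$ so that $\Delta\ge8D\Lambda$. Since $\Delta<P$, we have $t:=\lfloor P/D\rfloor\ge8$.

Let $Q$ be the power of two with $3D\log P\le uQ<6D\log P$. Because $6\Lambda\le u\le D$, we have $1\le Q\le D$, so $Q$ divides $D$. We are in case (i) of Lemma 2. Condition (12) holds because
$$
tQ\ell h\le\frac{36P\Lambda^2h}u\le\frac{576L\Lambda^2P}{c^2h}\le k .
$$
The failure probability is at most $\Lambda^{-2}$, and $P-m\le2D+uQ\le8D\Lambda\le\Delta$. This proves part 2.

The matrix $X^TX-I$ vanishes on $V^\perp$, so its rank is at most $D$. As $b,\eta\to0$, $X^TX$ tends to $I-\Pi$. Since $0\preceq\Pi\preceq GG^T$, all entries of $\Pi$ are at most $1/t$ in absolute value. For small $b$ and $\eta$, the cosines are therefore at most $3/t\le6D/P\le\Delta/P$ in absolute value. This proves part 1. ∎

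**Proof of Theorem 2.** Let $t=\lceil8\log P\rceil\le9\Lambda$. Suppose first that some power of two $h\ge C_1L^2$ satisfies $tD\le P$ and $t\ell h\le k$, and take the largest one. Let $Q$ be the largest power of two with $Q\le D$ that satisfies (12). The failure probability is at most $1/4$.

Case (ii) of Lemma 2 gives $m\ge\min\{D,Qu\}$. Either $Q=D$ or $Q>k/(2t\ell h)$. Hence
$$
m\ge\min\{D,\ c'kh/(L\Lambda^2)\}.
$$
By the maximality of $h$, there are two possibilities:

- $16tD>P$. Then $D\ge c'P/\Lambda$ and $h\ge c'(P/\Lambda)^{1/4}$.
- $2t\ell h>k$. Then $h\ge c'k/\Lambda^2$ and $D\ge h^2\ge c'k^2/\Lambda^4$.

In both cases $m\ge c'\min\{P,kP^{1/4},k^2\}/(L\Lambda^4)$.

If no such $h$ exists, then $\min\{P^{1/4},k\}\le CL^2\Lambda^2$. The claimed bound is then at most $k$ for a small enough $c'$. Take $X=I$, and let $\alpha$ have $k$ entries equal to $2\sqrt R$. Omitting any of them costs a loss of at least $4R$. So all $k$ are selected with probability at least $3/4$. ∎

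## E Proof of Property 1

Let $H_S$ be the orthogonal projector onto the span of the columns in $S$, and let
$$
\varphi(z)=\tfrac12\max_{|S|=k}\|H_Sz\|_2^2 .
$$
This function is convex. Its subdifferential $\partial\varphi(z)$ is the convex hull of the best subset fits $H_Sz$ to $z$.

Let $z$ minimize $\varphi(z)+\frac12\|z-2y\|_2^2$, and put $\hat\mu=2y-z$. Then $\hat\mu$ is the unique solution to the fixed point relation $\hat\mu\in\partial\varphi(2y-\hat\mu)$. Monotonicity of $\partial\varphi$ gives
$$
2(y_1-y_2)^T(\hat\mu_1-\hat\mu_2)\ge\|\hat\mu_1-\hat\mu_2\|_2^2,
$$
so $\hat\mu$ is monotone and 2-Lipschitz.

Write $\hat\mu=\sum_S\omega_SH_Sz$ as a convex combination of the smallest possible number $r$ of best subset fits, with ties broken in a fixed order. These fits are affinely independent and their weights are positive. Combining their least-norm coefficient vectors in the same way gives $\hat\alpha$ with $X\hat\alpha=\hat\mu$ and $\|\hat\alpha\|_0\le kr$.

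Let $v$ belong to the $(r-1)$-dimensional space spanned by the differences of the fits. For small $|x|$ we have $\hat\mu+xv\in\partial\varphi(z)$, so $\hat\mu(y+xv/2)=\hat\mu(y)+xv$. Wherever the derivative of $\hat\mu$ exists, it therefore equals twice the identity on this space. By monotonicity, $\operatorname{div}\hat\mu\ge2(r-1)$ almost everywhere.

Now let $\mu=X\alpha$, where $\alpha$ is supported in a set $S_0$ of size $k$. Put
$$
\xi=\max_{|S|=k}\|H_{S\cup S_0}\epsilon\|_2,\qquad B^2=\sum_S\omega_S\|H_Sz-\mu\|_2^2 .
$$
A union bound on chi-square tails gives $E\xi^2\le Ck\log(eP/k)$.

Every best subset fit satisfies $\|z-H_Sz\|_2^2\le\|z-\mu\|_2^2$. Average this inequality with the weights $\omega_S$, and use $z-\mu=2\epsilon+\mu-\hat\mu$. This yields
$$
B^2+2\|\hat\mu-\mu\|_2^2\le4\epsilon^T(\hat\mu-\mu)\le4\xi B .
$$
Hence $\|\hat\mu-\mu\|_2^2\le2\xi^2$, which gives (2), and $\epsilon^T(\hat\mu-\mu)\le4\xi^2$. By Stein's (1981) identity,
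$$
2E(r-1)\le E\operatorname{div}\hat\mu=E\,\epsilon^T(\hat\mu-\mu)\le4E\xi^2 .
$$
Therefore $E\|\hat\alpha\|_0\le k(1+2E\xi^2)\le Ck^2\log(eP/k)$. ∎
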